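# On the complexity of extended linear complementarity problems whose stationary points are solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez gave conditions under which all the stationary points of a bound-constrained quartic solve the extended linear complementarity problem (XLCP). They took this as support for the conjecture that local methods solve such problems efficiently. We determine what this property is worth in the worst case. Call a feasible XLCP *exact* if it is solved by every stationary point of its bilinear program and, for every penalty parameter, of its quartic reformulation. We prove that solving exact XLCPs with rational data is complete for the class CLS. So, it is as hard as finding a stationary point of an arbitrary nonconvex quadratic program on a polytope. Hardness already holds for ordinary linear complementarity problems with triangular matrices. These matrices are not row sufficient, and the complexity of the row-sufficient case remains open.

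*AMS classification:* 90C33; 90C30; 68Q17

*Keywords:* Complementarity; Box constrained minimization; Stationary points; Continuous local search

## 1. Introduction

In Ref. [1], Andreani and Martínez studied smooth reformulations of the extended linear complementarity problem of Mangasarian and Pang [2]. The data are two matrices $M,N\in\mathbb R^{m\times n}$ and a polyhedron $\mathcal C=\{u \mid Au-b=\zeta,\ \zeta=(\zeta_1,0),\ \zeta_1\ge0\}$. One seeks $x,y$ with

$$Mx-Ny\in\mathcal C,\qquad \langle x,y\rangle=0,\qquad x,y\ge 0. \tag{1}$$

The ordinary problem $\mathrm{LCP}(M,q)$ is the case $N=A=I$, $\mathcal C=\{-q\}$. Three minimization problems are attached to Eq. (1). The first is the bilinear program

$$\text{minimize }\ \langle x,y\rangle\quad\text{subject to }\ Mx-Ny\in\mathcal C,\ \ x,y\ge0. \tag{2}$$

The other two depend on a parameter $\rho>0$ and have only the bounds $x,y,\zeta_1\ge0$ as constraints:

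$$\text{minimize }\ \langle x,y\rangle^2+\rho\|AMx-ANy-b-\zeta\|^2, \tag{3}$$

$$\text{minimize }\ \langle x,y\rangle+\rho\|AMx-ANy-b-\zeta\|^2. \tag{4}$$

We say that the XLCP is *exact* if Eq. (2) is feasible and every stationary point of Eq. (2), and of Eq. (3) for every $\rho>0$, solves Eq. (1). Feasible problems with the extended row-sufficiency property are exact. The assertion on Eq. (2) is due to Gowda [3], following Refs. [2,4], and the assertion on Eq. (3) is the main theorem of Ref. [1]. Results of the same kind for other objective functions are given in Ref. [5].

Such results are motivated by the expectation that a problem becomes tractable once its spurious stationary points are removed. We prove that, in the worst case, removing them gains nothing.

The relevant complexity class is CLS, introduced in Ref. [6]. Fearnley, Goldberg, Hollender and Savani [7] proved that CLS equals PPAD $\cap$ PLS and that finding approximate stationary points of smooth functions on polytopes is complete for it. They later proved completeness for quadratic programs [8]. Under cryptographic assumptions, CLS contains problems with no polynomial algorithm [9].

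Our main result is that **every problem in CLS reduces in polynomial time to an exact LCP with a triangular matrix**. On these instances the stationary points of Eq. (4), for $\rho\ge1$, are solutions too. Conversely, solving exact XLCPs reduces to a problem in CLS.

This does not follow from Refs. [7–9]. Those constructions draw the paths of a very large graph as valleys of a function. Each additional path produces a pit and a saddle, and both are accepted as answers. It is not known whether the general problem reduces to the case of a single path; see Ref. [10]. Giving all the pits the same depth does not help either, because a pass remains between two separate pits. So the answers, whose number and positions are unknown, must be joined into one connected set, every point of which still reveals an answer. The new ingredient here is Lemma 2.1, which achieves this with an additional variable that stores one answer while the other variables travel between two others. The passage from that lemma to explicit matrices adapts ideas of Ref. [8].

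Ahmadi and Hall [11] recently obtained a hardness result for functions without spurious critical points. Their functions are products of a quartic and an exponential on an unbounded domain, so their result does not cover Eqs. (2)–(4). For sufficient matrices, the algorithms of Refs. [12,13] are polynomial in the input size and a handicap parameter, which can be exponentially large.

## 2. Main results

We write $u^+=\max\{0,u\}$, and $\|\cdot\|$ is the Euclidean norm. The notation $0\le u\perp v\ge0$ means that $u,v\ge0$ and $\langle u,v\rangle=0$. Stationary points are Karush–Kuhn–Tucker points. Numbers are encoded in binary. A reduction consists of two polynomial-time maps, one that transforms instances and one that recovers an answer from any answer to the transformed instance.

**Definition 2.1.** An instance of *End of Potential Line* (EOPL) is a directed graph on $\{1,\dots,K\}$, given by Boolean circuits that compute successors and predecessors. All indegrees and outdegrees are at most one, and every arc goes from a smaller to a larger node. A maximal path with at least one arc is a *line*. Its first node is a *source* and its last node is a *sink*. Node 1 is the source of the *main line*. An *answer* is a sink, or a source different from 1.

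The original definition [10] uses maps $S,P$ and a potential $V$ on strings of $k$ bits. It reduces to ours if one keeps the arcs $v\to S(v)$ with $P(S(v))=v$ and $V(S(v))>V(v)$, and gives $v$ the number $1+2^kV(v)+v$. (If the initial string loses its arc, it is already an answer.)

We use two known results.

**(A)** Every problem in CLS reduces to EOPL [7,14].

**(B)** The following problem belongs to CLS [7]. Given a rational quadratic function, a nonempty rational polytope and a rational tolerance, find a feasible point at which the gradient of the Lagrangian has norm below the tolerance, for some nonnegative multipliers supported on the active constraints.

Fix an instance of EOPL. Let $T=\max\{2K+2,1000\}$, and let $\mathcal S$ be the set of sources different from 1. Define $\omega(t)=3t^2-2t^3$ on $[0,1]$, with $\omega=0$ to the left and $\omega=1$ to the right. To a line $L=(v_0<\dots<v_k)$ we associate the plane curve

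$$\gamma_L(t)=\Big(v_0+\sum_{i=1}^{k}(v_i-v_{i-1})\,\omega(t-2v_i+1),\ \ v_0+\sum_{i=0}^{k-1}(v_{i+1}-v_i)\,\omega(t-2v_i)\Big).$$

Then $\gamma_L(t)=(v_0,v_0)$ for $t\le2$, $\gamma_L(t)=(v_k,v_k)$ for $t\ge2K$, and $\|\gamma_L'\|\le T$. For $t\in[2j,2j+1]$, with $j$ an integer, the first coordinate of $\gamma_L(t)$ is a node of $L$. For $t\in[2j-1,2j]$ the second coordinate is. Since the lines are disjoint,

$$\|\gamma_L(t)-\gamma_{L'}(t)\|\ge1\qquad\text{for all } t \text{ and all } L\ne L'. \tag{5}$$

Our variables are $z=(t,a,s)\in Q=[0,T]^4$, where $a\in\mathbb R^2$. Put $r_L=a-\gamma_L(t)$. Let $c_L=0$ for the main line and $c_L=(1-t)^+$ for the others. For $u\in\mathcal S$, let $c_{Lu}=0$ if $u$ is the source of $L$, and $c_{Lu}=c_L$ otherwise. With $a^0=(1,1)$, define

$$\begin{aligned}
F_0&=T+t,\\
F_1&=\min_L\ \big\{T-1-t+T^2(\|r_L\|^2+c_L^2)\big\},\\
F_2&=\min_{L,\ u\in\mathcal S}\ \big\{T^4\big((s-u)^2+\|r_L\|^2+c_{Lu}^2\big)-1\big\},\\
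F_3&=\min_{u\in\mathcal S}\ \big\{T^4\big((s-u)^2+t^2\big)-1\big\},\\
H&=T^{-20}\|a-a^0\|^2+T^{-40}(s-a_1)^2 .
\end{aligned}\tag{6}$$

An empty minimum is $+\infty$. Let $F=\min_iF_i$, and call $i$ *active* at $z$ if $F_i(z)\le F(z)+\frac14$.

**Lemma 2.1.** *Let $z\in Q$.*

*(i) If $F(z)\le\frac12$, then the integer nearest to $s$ or the integer nearest to $a_1$ is an answer.*

*(ii) If $F(z)\ge-\frac12$, there is a direction $d$, feasible for $Q$ at $z$, such that $\|d\|\le T^{11}$ and*

$$\langle\nabla(F_i+H)(z),d\rangle\le-T^{-43}\qquad\text{for every active } i.$$

**Proof.** (i) We have $F_0\ge T$. If $F_2$ or $F_3$ is at most $\frac12$, then $s$ rounds to an element of $\mathcal S$. If $F_1\le\frac12$, then $t\ge T-\frac32\ge2K$ and $T^2\|r_L\|^2\le\frac32$ for some $L$. So $a_1$ rounds to the sink of $L$.

(ii) An active function is at most $2T+\frac14$. Write $r=r_L$, $c=c_L$, $c'=c_{Lu}$ and $e=s-u$, where $L$ and $u$ attain the minima in the active functions. Then

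$$\begin{aligned}
1\text{ active}&\ \Rightarrow\ \|r\|^2+c^2\le 3/T<1/100,\\
2\text{ active}&\ \Rightarrow\ e^2+\|r\|^2+c'^2\le3T^{-3},\\
3\text{ active}&\ \Rightarrow\ e^2+t^2\le3T^{-3}.
\end{aligned}\tag{7}$$

By Eqs. (5) and (7), $L$ and $u$ are unique and common to the active functions, and these functions are differentiable at $z$. If neither 1 nor 2 is active, we read $r$ and $\gamma_L'$ as zero. If neither 2 nor 3 is active, we read $e$ as zero.

For $\kappa\in\{-1,0,1\}$, consider

$$d(\kappa)=\big(\kappa,\ \ \kappa\gamma_L'(t)-T^{10}r,\ \ -T^{10}e\big).$$

Its norm is at most $T^{11}$. By Eq. (7), it moves $a$ or $s$ only when that variable is interior to its range. So its feasibility depends only on $t$ and $\kappa$. The derivatives of $F_0,\dots,F_3$ along $d(\kappa)$, when they are active, are

$$\kappa,\qquad -\kappa(1+2T^2c)-2T^{12}\|r\|^2,\qquad -2\kappa T^4c'-2T^{14}(\|r\|^2+e^2),\qquad 2\kappa T^4t-2T^{14}e^2. \tag{8}$$

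Let $\eta=T^{-3}$. An active index will be called *tight* in the following situations: index 0 always, index 1 if $\|r\|<\eta$, index 2 if $\|r\|<\eta$ and $|e|<\eta$, and index 3 if $|e|<\eta$. Since $F\ge-\frac12$, tightness of 2 implies $c'\ge\eta$, and tightness of 3 implies $t\ge\eta$. Hence the derivative in Eq. (8) is at most $-1$:

- for an active index that is not tight, whatever $\kappa$ is;
- for a tight index 1 or 2, if $\kappa=1$;
- for a tight index 0 or 3, if $\kappa=-1$.

Moreover, $\|\nabla H\|\le T^{-18}$ on $Q$. So $d(\kappa)$ has the required property whenever it is feasible and $\kappa$ suits all the tight indices. We distinguish five cases.

*Case 1: index 2 is tight.* Then $c=c'>0$ and $0.9<t<1$, so 3 is not active. By Eq. (7), $F_1\le T-1-t+3/T<F_0-1$, so 0 is not active. Take $d(1)$.

*Case 2: index 1 is tight and 0 is not active.* Suppose that 3 is tight. Then $t<0.1$, and $c<0.1$ forces $L$ to be the main line. This gives $F_2\le2T^4\eta^2-1<-\frac12$, a contradiction. So 3 is not tight. Also $t<T$, since otherwise $F_1\le T^2\eta^2-1<-\frac12$. Take $d(1)$.

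*Case 3: index 1 is tight and 0 is active.* From $F_1\ge F_0-\frac14$ and $\|r\|<\eta$ we obtain $c^2\ge T^{-2}/2$. Thus $0.9<t<1$, the source $v$ of $L$ belongs to $\mathcal S$, and $\gamma_L(t)=(v,v)$. Index 3 is not active. If 2 is active then $u=v$, since otherwise $c'=c$ would violate Eq. (7).

The term of $F_2$ indexed by $(L,v)$ is at least $-\frac12$, whence $|s-v|\ge2\eta$. Since $|a_1-v|<\eta$, the number $s-a_1$ has the sign of $s-v$ and modulus at least $\eta$. Take $d=(0,0,\operatorname{sign}(v-s))$. The active functions have nonpositive derivatives along $d$, and the derivative of $H$ is at most $-2T^{-43}$.

*Case 4: neither 1 nor 2 is tight, and either $t>0$ or 0 is not active.* If $t>0$, take $d(-1)$. If $t=0$, no index is tight, and we take $d(0)$.

*Case 5: neither 1 nor 2 is tight, $t=0$ and 0 is active.* We have $\|a-a^0\|\ge\eta$, since otherwise the main line gives $F_1<F_0-\frac14$. Take the feasible direction $d=(0,\,a^0-a,\,-T^{10}e)$, along which $F_0$ is constant.

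If 1 is active, Eq. (7) shows that $L$ is the main line. Then $r=a-a^0$ and $F_1$ decreases. If 2 or 3 is active, then $F_3\ge-\frac12$ gives $|e|\ge\eta$, and the corresponding derivatives are at most $T^5-2T^8<0$. Finally, the derivative of $H$ is at most $-2T^{-26}+4T^{-29}\le-T^{-43}$. $\square$

**Remark.** The set on which $F$ takes its least value $-1$ explains Eq. (6). For each line it contains a rod $\{t=T,\ a=\gamma_L(T)\}$, along which $s$ is free. For each $u\in\mathcal S$, its slice $s=u$ contains the floor $t=0$ and all the curves $\gamma_L$ for $t\ge1$. In this slice only two curves reach the floor: the main one and the one with source $u$. Thus each rod is linked to the main rod exactly once, and no cycle is created. All along the link, the variable $s$ displays the answer $u$.

We now pass to piecewise linear functions.

**Definition 2.2.** A *network* on $Q$ is a list of rational affine functions $\ell_5,\dots,\ell_\nu,\ell_0$, where $\ell_k$ depends on $x_1,\dots,x_{k-1}$ and $\ell_0$ on $x_1,\dots,x_\nu$. Its value $G(z)$ is computed by

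$$x_j=z_j\ \ (j\le4),\qquad x_k=\ell_k(x)^+\ \ (5\le k\le\nu),\qquad G(z)=\ell_0(x).$$

Given $z$ and $\tau>0$, choose slopes $\sigma_k\in[0,1]$ such that $\sigma_k=1$ if $\ell_k(x)>\tau$ and $\sigma_k=0$ if $\ell_k(x)<-\tau$. If each step is replaced by $x_k=\sigma_k\ell_k(x)$, the output becomes an affine function of the inputs. Its gradient is called a *$\tau$-gradient* of $G$ at $z$.

Minima are computed through $\min\{u,v\}=u-(u-v)^+$. By induction, a $\tau$-gradient of a minimum of $k$ quantities is a convex combination of $\tau$-gradients of those quantities that exceed the minimum by at most $(k-1)\tau$.

The next lemma is a version of the robust interpolation of Ref. [8]. The use of shifted copies to cope with unreliable binary digits goes back to Ref. [15].

**Lemma 2.2.** *Let $\Phi$ be differentiable on $Q'=[-1,T+1]^4$, with $\Phi$ and $\nabla\Phi$ computable in polynomial time at rational points. Let the integer $\Gamma\ge1$ bound $|\Phi|$, $\|\nabla\Phi\|$ and a Lipschitz constant of $\nabla\Phi$. Given a rational $\delta\in(0,1)$, one can construct in polynomial time a network $G$ and a rational $\tau\in(0,\frac1{100})$ such that*

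$$|G(z)-\Phi(z)|\le\delta,\qquad\|g-\nabla\Phi(z)\|\le\delta$$

*for all $z\in Q$ and all $\tau$-gradients $g$ of $G$ at $z$.*

**Proof.** Let $h$ be the largest power of 2 not exceeding $\delta/(2^{12}\Gamma)$. Put $\beta=\delta h/4$ and $\tau=\beta/1024$, and let $J$ be the least integer with $2^J\ge T/h+1$. For $i=0,\dots,4$ and $j=1,\dots,4$, define

$$\xi_{ij}=z_j/h+i/8,\qquad D_i=\min_j\operatorname{dist}(\xi_{ij},\mathbb Z).$$

The distances are computed by the successive folds $\xi\mapsto\min\{\xi,2^k-\xi\}$, $k=J,\dots,0$. So every $\tau$-gradient of $D_i$ has norm at most $1/h$. For each $j$, at most one $i$ has $\operatorname{dist}(\xi_{ij},\mathbb Z)<\frac1{16}$. Therefore $D_i\ge\frac1{16}$ for at least one $i$.

Fix $i$. Starting from $\xi=\xi_{ij}$, perform for $k=J-1,\dots,0$ the operations

$$u=\tfrac12+64(\xi-2^k),\qquad b=u^+-(u-1)^+,\qquad \xi\leftarrow\xi-2^kb.$$

Suppose that $D_i\ge\frac1{64}$. Then $u\ge\frac32$ or $u\le-\frac12$ at each step. Hence the numbers $b$ are the binary digits of $\lfloor\xi_{ij}\rfloor$, and their $\tau$-gradients vanish.

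These digits are fed to a Boolean circuit, simulated with $\min\{b,b'\}$ and $1-b$. The circuit computes the five coefficients of the tangent affine function of $\Phi$ at the point with coordinates $h(\lfloor\xi_{ij}\rfloor-i/8)$, each within $h^2/(5T)$. Every coefficient is a fixed linear combination of output bits, and these bits also have zero $\tau$-gradients. The product of a bit $b$ and $z_j$ is computed as

$$\big(z_j+1-(T+2)(1-b)\big)^+-b,$$

where the argument has modulus at least 1.

In this way we obtain a network $P_i$ that evaluates the rounded tangent function at $z$. The point of tangency is within $2h$ of $z$. So, if $D_i\ge\frac1{64}$, then $|P_i-\Phi|\le4\Gamma h^2\le\beta/256$, and the $\tau$-gradient of $P_i$ is within $\delta/2$ of $\nabla\Phi(z)$. Propagating bounds through the network, we also find an integer $W$ of polynomial length with $|P_i|\le W$ on the whole of $Q$, for all $i$. Define

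$$G_i=P_i+\beta\big(\tfrac1{16}-D_i\big)^++64(W+\Gamma+2)\big(\tfrac1{32}-D_i\big)^+,\qquad G=\min_iG_i .$$

If $D_i<\frac1{64}$, then $G_i\ge\Phi+2$. If $\frac1{64}\le D_i\le\frac3{64}$, then $G_i\ge\Phi+3\beta/256$. In all cases $G_i\ge\Phi-\beta/256$, while $G_i\le\Phi+\beta/256$ if $D_i\ge\frac1{16}$. It follows that $|G-\Phi|\le\beta/256\le\delta$.

It also follows that $G_i\le G+4\tau$ only if $D_i>\frac3{64}$. For such an index, the last term of $G_i$ has zero $\tau$-gradient, and the middle term contributes a vector of norm at most $\beta/h=\delta/4$. Taking convex combinations completes the proof. $\square$

The third lemma turns a network into a complementarity problem. As in Ref. [8], the optimality conditions carry out the chain rule backwards. Here the construction must also work for all the penalty parameters at once.

**Lemma 2.3.** *Let $G$ be a network on $Q$ and let $\tau\in(0,1)$ be rational. Assume that, for every $z\in Q$ with $G(z)\ge-\tau$ and every $\tau$-gradient $g$ at $z$, some feasible direction $d$ satisfies $\langle g,d\rangle<0$. Then one can construct in polynomial time an integer lower triangular matrix $M$ with nonnegative diagonal, and an integer vector $q$, such that:*

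*(i) every solution of $\mathrm{LCP}(M,q)$ satisfies $z=(x_1,\dots,x_4)\in Q$ and $G(z)\le0$;*

*(ii) $\mathrm{LCP}(M,q)$ is exact, and every stationary point of Eq. (4) with $\rho\ge1$ is a solution.*

**Proof.** Compute an integer $U\ge2+\max_Q|G|$. After appending the step $x_\nu=(U-1-G)^+$, we may assume that $\ell_0=U-1-x_\nu$. This changes neither the values nor the $\tau$-gradients on $Q$.

Let $\ell_{ik}$ be the coefficient of $x_k$ in $\ell_i$, and set

$$\alpha=2+\sum_{i,k}|\ell_{ik}|,\qquad B=\alpha^{\nu+1},\qquad\varepsilon=\min\{1/U,\ \tau/(4B^2)\}.$$

We use the indices $1,\dots,\nu,o,c,b_1,\dots,b_4,b_o,n$, in this order, and write $\mathcal D=\{c,b_1,\dots,b_4,b_o\}$. The system $y=Mx+q$ is

$$\begin{aligned}
y_j&=0\quad(j\le4), & y_k&=x_k-\ell_k(x)\quad(5\le k\le\nu),\\
y_o&=\varepsilon, & y_c&=\varepsilon\,(x_o-\ell_0(x)),\\
y_{b_j}&=T-x_j\quad(j\le4),\qquad & y_{b_o}&=U-x_o,\\
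y_n&=-\textstyle\sum_{i\in\mathcal D}x_i .
\end{aligned}\tag{9}$$

The data will be made integer at the end. To obtain a feasible point, evaluate the network at any $z\in Q$, take $x_o=U$ and set the remaining components of $x$ to zero. At a solution we have $z\in Q$, $x_k=\ell_k(x)^+$ and $x_o=0$, so $y_c\ge0$ gives $G(z)\le0$. This proves (i).

For $\theta\ge0$, consider the system

$$y=Mx+q+\theta w,\qquad 0\le x\perp y-M^Tw\ge0,\qquad 0\le y\perp x+w\ge0. \tag{10}$$

These are the optimality conditions of Eq. (2) when $\theta=0$, and of Eq. (4) when $\theta=1/(2\rho)$. A stationary point of Eq. (3) with $\langle x,y\rangle>0$ satisfies them with $\theta=\langle x,y\rangle/\rho$. We claim that Eq. (10) always implies $\langle x,y\rangle=0$, and that it implies $\theta w=0$ when $\theta<\varepsilon/U$.

*The auxiliary rows.* Suppose that $x_i>0$ for some $i\in\mathcal D$. Then $y_n\ge0$ forces $w_n>0$, which contradicts $x_i(y_i+w_n)=0$. Hence

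$$x_i=0,\qquad 0\le y_i\perp w_i\ge0\qquad(i\in\mathcal D). \tag{11}$$

For $i\in\{1,\dots,4,n\}$ we now have $y_i=\theta w_i$ and $y_i(x_i+w_i)=0$, so $y_i=\theta w_i=0$. If $y_o>0$, then $w_o=-x_o\le0$. Thus $y_o\le\varepsilon$ in any case.

Put $\lambda=\varepsilon w_c\ge0$ and

$$p_k=\lambda\ell_{0k}+\sum_{i=5}^{\nu}\ell_{ik}w_i\qquad(k\le\nu).$$

The middle condition of Eq. (10) gives

$$0\le x_o\perp y_o-\lambda+w_{b_o}\ge0,\qquad 0\le x_j\perp p_j+w_{b_j}\ge0\quad(j\le4), \tag{12}$$

and $0\le x_k\perp y_k-w_k+p_k\ge0$ for $5\le k\le\nu$.

*The rows of the network.* For $5\le k\le\nu$ there are four possibilities.

- If $x_k>0=y_k$, then $w_k=p_k$. Set $\sigma_k=1$.
- If $x_k=0<y_k$, then $w_k=0$. Set $\sigma_k=0$.
- If $x_k=y_k=0$, then $0\le w_k\le p_k$.
- If $x_k,y_k>0$, then $w_k=-x_k$ and $p_k=-(x_k+y_k)$.

In the last two cases $x_k+y_k\le|p_k|$, and we can choose $\sigma_k\in[0,1]$ with $w_k=\sigma_kp_k$. So, in all cases,

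$$w_k=\sigma_kp_k,\qquad\min\{x_k,y_k\}\le|p_k|. \tag{13}$$

The definition of $p$ is now the chain rule with slopes $\sigma_k$. Therefore $(p_1,\dots,p_4)=\lambda g$, where $g$ is the gradient determined by these slopes. Backward induction gives $|p_k|\le\lambda B$ for all $k\le\nu$.

*The multiplier $\lambda$ is zero.* Assume that $\lambda>0$. By Eq. (11), $y_c=0$, that is, $\theta w_c=\varepsilon(\ell_0(x)-x_o)$. Consequently,

$$0\le x_o\le\ell_0(x)\le U-1,\qquad\theta\lambda\le\varepsilon^2U\le\varepsilon. \tag{14}$$

In particular $y_{b_o}>0$, so $w_{b_o}=0$, and Eq. (12) gives $\lambda\le y_o\le\varepsilon$.

Let $z_j=\min\{x_j,T\}$ for $j\le4$. If $w_{b_j}=0$, then $x_j\le T$. If $w_{b_j}>0$, then $x_j=T+\theta w_{b_j}$ and $w_{b_j}=-p_j$. Thus $|x_j-z_j|\le\varepsilon B$. By Eq. (12), $g_j\ge0$ when $z_j<T$, and $g_j\le0$ when $z_j>0$. Hence

$$\langle g,d\rangle\ge0\qquad\text{for every feasible direction } d\text{ at } z. \tag{15}$$

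Since $x_k-y_k=\ell_k(x)-\theta w_k$, Eqs. (13) and (14) yield $|x_k-\ell_k(x)^+|\le2\varepsilon B$. Let $\hat x$ be the exact evaluation of the network at $z$. By induction, $|x_k-\hat x_k|\le2\varepsilon B(1+\alpha+\dots+\alpha^{k-1})$. So

$$|\ell_i(x)-\ell_i(\hat x)|\le2\varepsilon B^2\le\tau/2\qquad\text{for all } i .$$

If $\ell_k(\hat x)>\tau$, then $x_k-y_k>2\varepsilon B^2-\varepsilon B\ge|p_k|$. Only the first of the four possibilities allows this, so $\sigma_k=1$. Similarly, $\ell_k(\hat x)<-\tau$ implies $\sigma_k=0$. Therefore $g$ is a $\tau$-gradient at $z$. By Eq. (14), $G(z)\ge-\tau$. Now Eq. (15) contradicts the hypothesis, and so $\lambda=0$.

*End of the proof of the claim.* Since $\lambda=0$, we have $p=0$. By Eq. (13), $w_k=0$ and $x_ky_k=0$ for $5\le k\le\nu$. A positive $w_{b_j}$ or $w_{b_o}$ would give $x_j\ge T$ or $x_o\ge U$, contrary to Eq. (12). So these multipliers vanish, $x_o\le U$ and $x_oy_o=0$. This proves that $\langle x,y\rangle=0$, and that $\theta w_i=0$ for $i\ne o$.

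If $y_o>0$, then $w_o=-x_o=0$. If $y_o=0$, then $\varepsilon=-\theta w_o\le\theta x_o\le\theta U$, which is impossible when $\theta<\varepsilon/U$. The claim follows.

Finally, multiply $M$ and $q$ by an integer $\mu\ge U/\varepsilon$ that clears their denominators. After dividing $y$ by $\mu$, this only replaces $\theta$ by $\theta/\mu$ in Eq. (10). The claim then settles Eq. (2), and Eq. (4) for $\rho\ge1$.

It also shows that every stationary point of Eq. (3) has $\langle x,y\rangle=0$. As observed in Ref. [1], such a point is stationary for the convex function $\|y-Mx-q\|^2$ on the orthant. The problem is feasible, so the residual is zero. $\square$

**Theorem 2.4.** *Every problem in CLS reduces to the solution of an exact $\mathrm{LCP}(M,q)$, where $M$ and $q$ are integer and $M$ is lower triangular with nonnegative diagonal. For these instances, every stationary point of Eq. (4) with $\rho\ge1$ is also a solution.*

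**Proof.** By (A), it suffices to reduce EOPL. Let

$$\chi(u)=\begin{cases}u,&u\le3T,\\ u-\frac14(u-3T)^2,&3T\le u\le3T+2,\\ 3T+1,&3T+2\le u\le+\infty,\end{cases}$$

and set $\Phi_i=\chi(F_i)+H$ for $i=0,\dots,3$. We check the hypotheses of Lemma 2.2.

By Eq. (5), at each point of $Q'$ at most one term of each minimum in Eq. (6) is at most $3T+2$. So $\Phi_i$ is continuously differentiable and piecewise polynomial. It admits $\Gamma=T^{C}$ for an absolute constant $C$.

To evaluate $\Phi_i$ and its gradient, we must find $\gamma_L(t)$ and $\gamma_L'(t)$ for the line with $\|r_L\|<\frac12$, if there is one. Denote the predecessor and the successor of a node $v$ by $v_-$ and $v_+$, each replaced by $v$ when it does not exist.

- If $t\in[2j,2j+1]$, round $a_1$ to an integer $v$. A curve has first coordinate $v$ at time $t$ exactly when $v$ lies on a line, $v\le j$ unless $v$ is a source, and $v_+>j$ unless $v$ is a sink. Its second coordinate is then $v+(v_+-v)\,\omega(t-2v)$.
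- If $t\in[2j-1,2j]$, round $a_2$ to $v$. The conditions are now that $v$ lies on a line, $v\ge j$ unless $v$ is a sink, and $v_-<j$ unless $v$ is a source. The first coordinate is then $v_-+(v-v_-)\,\omega(t-2v+1)$.

The source of $L$ matters only for $t<1$, and there it equals $v$. The only relevant $u$ is obtained by rounding $s$. So the evaluation takes polynomial time.

Apply Lemma 2.2 with $\delta=T^{-55}$ to obtain networks $G_0,\dots,G_3$ and a common $\tau$. Let $G=\min_iG_i$. Since $F\le2T$ on $Q$, we have $|G-F-H|\le\delta$ there. Also $0\le H\le T^{-17}$.

Suppose that $G(z)\ge-\tau$. Then $F(z)\ge-\frac12$, and Lemma 2.1 provides a direction $d$. A $\tau$-gradient $g$ of $G$ is a convex combination of $\tau$-gradients of networks with $G_i\le G+3\tau$. For these indices, $\chi(F_i)\le F+2\delta+3\tau<F+\frac14$. So they are active, and $\Phi_i=F_i+H$ near $z$. It follows that

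$$\langle g,d\rangle\le-T^{-43}+\delta T^{11}<0.$$

Thus Lemma 2.3 applies. Any solution of the resulting LCP gives $z\in Q$ with $G(z)\le0$, hence with $F(z)\le\frac12$. By Lemma 2.1(i), rounding $z$ yields an answer. $\square$

The next theorem is the converse. It holds for every polyhedron $\mathcal C$.

**Theorem 2.5.** *Finding a stationary point of Eq. (2), for a feasible XLCP with rational data, reduces to a problem in CLS. In particular, so does solving an exact XLCP with rational data.*

**Proof.** Let $\mathcal P\subset\mathbb R^{2n}_+$ be the feasible region of Eq. (2), and let $\mathbf 1$ be the vector of ones. Choose an integer $R$ of polynomial length that exceeds $\langle\mathbf 1,v\rangle$ at all the vertices $v$ of $\mathcal P$. Apply (B) to $f(x,y)=\langle x,y\rangle$ on the polytope $\mathcal P_R=\{\xi\in\mathcal P\mid\langle\mathbf 1,\xi\rangle\le R\}$.

Fix the constraints that are active at the point obtained. Minimize the maximum norm of the gradient of the Lagrangian over the corresponding face and the nonnegative multipliers of those constraints. This is a linear program whose size is polynomial in the original data. So its value is either zero or larger than a threshold of polynomial length that does not depend on the face. If the tolerance in (B) is below this threshold, the linear program delivers an exact stationary point $\xi$ on $\mathcal P_R$.

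Let $\mu\ge0$ be the multiplier of the added constraint. If that constraint is inactive, $\mu=0$. Otherwise $\xi=\xi_0+d$, where $\xi_0$ is a convex combination of vertices of $\mathcal P$ and $d\ge0$ is a nonzero recession direction. Since $\xi\pm d\in\mathcal P$, the vector $d$ is orthogonal to the normals of the constraints of $\mathcal P$ that are active at $\xi$. Therefore

$$\langle\nabla f(\xi),d\rangle+\mu\langle\mathbf 1,d\rangle=0.$$

As $\nabla f=(y,x)\ge0$, we get $\mu=0$ again. So $\xi$ is stationary for Eq. (2). $\square$

**Corollary 2.6.** *The following statements, all for rational data, are equivalent.*

*(a) Exact XLCPs can be solved in polynomial time.*

*(b) Exact LCPs with lower triangular matrices can be solved in polynomial time.*

*(c) A stationary point of an arbitrary quadratic function on a nonempty polytope can be found in polynomial time.*

*(d) Every problem in CLS can be solved in polynomial time.*

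*Moreover, they all hold if one can minimize in polynomial time the quadratic functions on the nonnegative orthant that have minimum value zero and whose stationary points are all global minimizers.*

**Proof.** Clearly (a) implies (b), and Theorem 2.4 shows that (b) implies (d). The rounding argument in the proof of Theorem 2.5 applies to any quadratic function on a polytope, so (d) implies (c). The last part of that proof shows that (c) implies (a). For the final assertion, use Eq. (4) with $\rho=1$ on the instances of Theorem 2.4. These are solvable, since Eq. (2) has a stationary point by Theorem 2.5. $\square$

## 3. Conclusions

The guarantee that all stationary points are solutions tells us that a convergent local method returns a correct answer. By Corollary 2.6, it does not lower the worst-case cost of reaching a stationary point, up to polynomial reductions. Unless all of CLS is solvable in polynomial time, no algorithm, local or not, solves all exact problems efficiently. The same result shows that the quartic of Ref. [1] is universal: every problem in CLS can be written in the form of Eq. (3), with no spurious stationary point for any $\rho>0$.

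Two limits of the result should be noted. The entries of our matrices have polynomial length but may be exponentially large. More importantly, our instances are exact for the given right-hand side, whereas row sufficiency gives exactness for all the feasible ones. The matrices of Eq. (9) are not row sufficient, so we have not settled the conjecture of Ref. [1] for the row-sufficient class, which contains the P-matrix LCP. If CLS is intractable, a proof of efficiency for that class must use more than the absence of spurious stationary points in the problem being solved.
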